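# Worst-Case Posterior Convergence Rates and Failure of Rank Adaptation in Bayesian Generalized Linear Models with a Symmetric Tensor Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how far the posterior convergence rate of Guhaniyogi and Guha for symmetric tensor regression can be improved. With $V$ nodes, fitted rank $R$ and sample size $n$, their squared Hellinger rate is $RV/n$ up to logarithms. We keep their prior, their arbitrary bounded designs and their summability condition on the true node vectors, and take $R<V\le n$ with $V$ sufficiently large. For logit and probit models with tensor order $D\ge3$ and $RV\log n\le n$, the worst-case posterior risk lies between constant multiples of $RV/n$ and $RV\log n/n$, even if the true rank is one. For normal responses with known variance and fixed true rank, its exact order is
$$\frac1n\Big[b_n+\min\Big\{RV,\sqrt{b_n\min(V^D,n)}\Big\}\Big],\qquad b_n=\min\{V\log n,\sqrt{n\log n}\}.$$
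Thus the posterior does not adapt to the true rank uniformly over designs. In the same normal setting, with $V\le\sqrt{n/\log n}$ and $R/\log n\to\infty$, we also show that the smallest prior penalty per component that restores adaptation is of order $V$.

**KEYWORDS**
Lower bound; Posterior convergence rate; Rank adaptation; Spike-and-slab prior; Symmetric tensor

## 1 | INTRODUCTION

A regression on a network, or on a higher order symmetric tensor, usually has far more coefficients than observations. A common Bayesian response is to write the coefficient as a sum of $R$ rank one terms, choose $R$ generously, and let a shrinkage prior remove the terms that are not needed. This practice presumes that a generous choice of $R$ costs little. We ask what it costs when nothing beyond boundedness is assumed about the predictors.

Guhaniyogi and Guha (n.d.), building on Guha and Rodriguez (2018), analyze such a model. It has a spike-and-slab prior on each node and a binary inclusion variable for each rank one term. Using the method of Jiang (2007), they obtain a squared Hellinger rate of $RV/n$ up to logarithms for normal and binary responses. This bound involves the fitted rank $R$ rather than the true rank $R_0$. The distinction is minor in their Corollary 4, where $R$ is polylogarithmic, but their Theorem 3 also allows $R$ to grow as a power of $n$.

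Earlier work suggests that $R$ might be replaceable by $R_0$. Suzuki (2015) proves a rate governed by the true rank for normal tensor regression, without eigenvalue conditions on the design. His prior on the rank decays exponentially in rank times dimension, which is much faster than the prior considered here. Fractional posteriors need only prior mass near the truth (Bhattacharya et al., 2019), and that mass is essentially unaffected by $R$. Prior mass alone does not control the ordinary posterior, as Barron et al. (1999) show with a prior built for that purpose. These results leave open whether the dependence on $R$ is real for the tensor prior, and whether a penalty as strong as Suzuki's is needed.

We show that the dependence is real. We construct a rank one coefficient and a bounded design for which the posterior error is of order $RV/n$, over ranges of $(R,V)$ specified in Theorem 4. For normal responses and fixed $R_0$, we prove an upper bound that improves the earlier one and matches our lower bound up to constants. The construction applies to any prior on the inclusion variables, and it yields a necessary condition for rank adaptation.

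Several ideas in the lower bound come from earlier work. That a mixture of poor densities can imitate the true law of the sample is the idea of Barron et al. (1999). Excluding sets of small prior mass is the method of Castillo (2008). Our overlap calculation is of the kind used for spiked tensors by Montanari et al. (2015), and Lemma 8 is a sequential analogue of the replica coupling of Guerra and Toninelli (2002). The main new ingredient is a design under which the given prior can fit the signal cheaply only by adding a large error elsewhere.

Section 2 describes the model and the prior. Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 | PROBLEM SETTING

### 2.1 | Notations

Fix $D\ge2$. A symmetric $D$-way tensor on $V$ nodes with zero diagonal is identified with its entries on $\mathcal K$, the collection of $D$-element subsets (cells) of $\{1,\dots,V\}$. Put $q=\binom VD$. For arrays with a common index set, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. In particular, $\langle X,\Gamma\rangle=\sum_{k\in\mathcal K}x_k\Gamma_k$.

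Throughout,
$$1\le R_0\le R<V,\qquad V_0\le V\le n,\qquad n\ge n_0 .$$
The thresholds $V_0,n_0$ and the positive constants $c,C$ depend only on $D$, on the numbers $G$ and $\eta$ below, and on a probability $\epsilon$ when one is specified. Unnumbered constants may change from line to line. We write
$$s_n=\min\{V,\sqrt{n/\log n}\},\qquad b_n=s_n\log n .$$

### 2.2 | Modeling Framework

The pairs $(X_i,y_i)$, $i\le n$, are independent and identically distributed. The design distribution $\nu$ of $X$ is arbitrary subject to $|x_k|<1$ for all $k$. The fitted and true conditional densities are
$$g(y|X)=f(y;\alpha),\quad \alpha=\langle X,\Gamma\rangle,\qquad g_0(y|X)=f(y;\alpha_0),\quad\alpha_0=\langle X,\Gamma_0\rangle .$$
Here $f(\cdot;\alpha)$ is either the $N(\alpha,1)$ density (the *normal model*) or the Bernoulli density with logit or probit link (the *binary models*). Set $Q=\min(q,n)$ in the normal model and $Q=q$ in the binary models.

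The coefficients have the form
$$\Gamma_k=\sum_{r=1}^R\lambda_r\prod_{h\in k}\gamma_h^{(r)},\qquad \Gamma_{0,k}=\sum_{r=1}^{R_0}\prod_{h\in k}\gamma_{0,h}^{(r)},\qquad\lambda_r\in\{0,1\}.$$
Write $\tilde\gamma_h=(\gamma_h^{(r)})_r$ and $\tilde\gamma_{0,h}=(\gamma_{0,h}^{(r)})_r$ for the node vectors. For a fixed $G>0$, let $\mathcal G(R_0)$ be the class of true coefficients with
$$\sum_{h=1}^V\|\tilde\gamma_{0,h}\|\le G .$$
This is condition (e) of Guhaniyogi and Guha, in the form used in their proof.

In all three models, $0\le-\partial_\alpha^2\log f\le1$. The function $p(\alpha)=P_\alpha(y>0)$ is the logistic or the normal distribution function. Let $h^2(\alpha,\alpha_0)=\int(\sqrt{f(y;\alpha)}-\sqrt{f(y;\alpha_0)})^2$. Then
$$h^2(\alpha,\alpha_0)\le \mathrm{KL}\{f(\cdot;\alpha_0)\,\|\,f(\cdot;\alpha)\}\le(\alpha-\alpha_0)^2/2,\tag{1}$$
and, for $|\alpha_0|\le1$,
$$h^2(\alpha,\alpha_0)\ge\{p(\alpha)-p(\alpha_0)\}^2\ge c\min\{1,(\alpha-\alpha_0)^2\}.\tag{2}$$

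### 2.3 | Prior Structure

The node vectors always have the prior
$$\tilde\gamma_h\sim\zeta_hN(0,I_R)+(1-\zeta_h)\delta_0,\qquad\zeta_h\sim Ber(\Delta),\qquad\Delta\sim U(0,1),$$
independently across nodes given $\Delta$. Node $h$ is *active* if $\zeta_h=1$.

The vector $\lambda$ is independent of the node vectors, and we call its law the *rank prior*. Put $|\lambda|=\sum_r\lambda_r$ and $\varpi_r=\Pi(|\lambda|=r)$. After integrating out its beta hyperparameters, the rank prior of Guhaniyogi and Guha is
$$\lambda_r\sim Ber\{1/(1+r^\eta)\}\ \text{ independently},\qquad\eta>1.\tag{3}$$
Since $\prod_{j\geq1}j^\eta/(1+j^\eta)>0$, it satisfies
$$\varpi_r\ge c(2r^\eta)^{-r}\ge e^{-Cr\log n},\qquad1\le r\le R.\tag{4}$$

## 3 | CONVERGENCE RATE ANALYSIS

Let $d_H^2=d_H^2(g,g_0)=\int h^2(\alpha,\alpha_0)\,d\nu$. Write $\Pi_n$ for the posterior and $E_0$ for expectation under the true law of the data. The posterior risk and its worst case are
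$$\mathcal L_n=E_0\int d_H^2\,d\Pi_n,\qquad \mathcal W_n=\sup_\nu\ \sup_{\Gamma_0\in\mathcal G(R_0)}\mathcal L_n .$$
By Markov's inequality, the posterior contracts at every rate $\epsilon_n$ with $\epsilon_n^2/\mathcal W_n\to\infty$. Our lower bounds hold in posterior probability, so they restrict contraction rates as well as risks.

### 3.1 | Framework and Main Results

Define the likelihood ratio and its prior average by
$$L=\prod_{i=1}^n\frac{g(y_i|X_i)}{g_0(y_i|X_i)},\qquad Z=\int L\,d\Pi .$$
The upper bounds depend on two quantities:
$$\mathcal E_n=-E_0\log Z,\qquad\bar r=E_0\int|\lambda|\,d\Pi_n .$$
The first is the Kullback–Leibler divergence of the prior mixture from the true law of the sample. The second is the expected number of components used by the posterior.

**Lemma 1** *For every rank prior, every design and every $\Gamma_0\in\mathcal G(R_0)$,*
$$\mathcal E_n\le-\log\varpi_{R_0}+CR_0b_n .$$

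**Lemma 2** *For every rank prior, design and true coefficient with $\mathcal E_n<\infty$,*
$$n\mathcal L_n\le C\big[\mathcal E_n+\min\{(1+\bar r)V,\sqrt{\mathcal E_nQ}\}\big]\quad\text{in the normal model},$$
$$n\mathcal L_n\le C\big[\mathcal E_n+(1+\bar r)V\log n\big]\quad\text{in the binary models}.$$

The next theorem is the central construction. Within its range, any rank with prior probability at least $e^{-cb_n}$ can be forced into the posterior error.

**Theorem 3** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following hold in each of the three models and for every rank prior.*

*(a) There are a design and a rank one $\Gamma_0\in\mathcal G(1)$ with*
$$E_0\Pi_n(nd_H^2\ge cb_n)\ge1-\epsilon .$$

*(b) Suppose $1\le r\le c\min(V,b_n)$ and $\varpi_r\ge e^{-cb_n}$. Then there are a design and a rank one $\Gamma_0\in\mathcal G(1)$ with*
$$E_0\Pi_n\big(nd_H^2\ge c\min\{rV,\sqrt{b_nQ},n\}\big)\ge1-\epsilon .$$

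The design in (b) offers two ways to explain the data. The first uses the true nodes and has small prior probability. The second uses a block of irrelevant cells that carry a faint copy of the true regression function. It has larger prior probability, but only when the coefficients in the block are large. These coefficients also multiply a second set of small, irrelevant measurements. Each posterior draw then makes a substantial error. The errors point in so many different directions that the marginal likelihood hardly penalizes them.

Define
$$\psi_n(R)=b_n+\min\{RV,\sqrt{b_nQ}\}.$$

**Theorem 4** *Let the rank prior be (3).*

*(a) In the normal model,*
$$c\,\psi_n(R)\le n\mathcal W_n\le CR_0\,\psi_n(R).$$

*(b) In the binary models, if $RV\log n\le n$, then for every $R_0\le R$,*
$$c\,\psi_n(R)\le n\mathcal W_n\le CRV\log n .$$
*If in addition $D\ge3$, or $D=2$ and $R^2\le b_n$, the lower bound is at least $cRV$.*

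**Remark 1:** Part (b) shows that, in the cases stated, the rate of Guhaniyogi and Guha cannot be improved by more than a logarithmic factor. This remains so even if the true rank is one. Some restriction on $RV$ is needed even for consistency. For binary responses with $D\ge3$, $R\asymp\sqrt{n/\log n}$ and $V\asymp\sqrt{n\log n}$, Theorem 3(b) and (4) give examples in which the posterior stays a constant distance from the truth.

**Remark 2:** The normal model behaves differently. For fixed $R_0$, part (a) gives $\mathcal W_n=O\{(\log n/n)^{1/4}\}$ for all $R<V\le n$. Errors in the regression function inflate the residual variance, and the known variance exposes them. A mixture of Bernoulli laws is again Bernoulli, so binary data offer no such check.

**Remark 3:** The loss comes from the posterior and not from the estimation problem. Let $\hat g_j$ be the posterior predictive density after $j$ observations. The chain rule for relative entropy, used as in Yang and Barron (1999), shows that $n^{-1}\sum_{j=0}^{n-1}\hat g_j$ has squared Hellinger risk at most $\mathcal E_n/n$. Under (3) this is at most $CR_0b_n/n$, for every $R$. Our lower bounds concern the posterior distribution of $g$, which is the object studied by Guhaniyogi and Guha. They make no claim about the posterior mean.

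We next specialize to the regime of their Corollary 4.

**Corollary 5** *Under (3), let $V=\lfloor n^\xi\rfloor$ with $0<\xi<1$, and let $R$ be bounded by a power of $\log n$. Up to powers of $\log n$, the rate $\mathcal W_n^{1/2}$ equals $n^{-(1-\xi)/2}$ in the binary models and $\min\{n^{-(1-\xi)/2},n^{-1/8}\}$ in the normal model.*

Their exponent is therefore sharp for binary responses. For normal responses it is sharp exactly when $\xi\le3/4$.

The posterior can also use a constant fraction of the available components when only one is needed.

**Corollary 6** *Under (3), in the normal model, there are constants $c,C$ with the following property. If $R\ge C\log n$ and $RV\le\sqrt{b_nQ}$, then some design and some rank one $\Gamma_0\in\mathcal G(1)$ give $\bar r\ge cR$.*

For example, take $R_0=1$ and $V\asymp n^{1/2}$. Then $\mathcal W_n\asymp\sqrt{\log n/n}$ when $R$ is fixed, whereas $\mathcal W_n\asymp n^{-1/4}$ when $R\asymp n^{1/4}$. The last result identifies the penalty needed to prevent such a loss.

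**Theorem 7** *Consider the normal model with $V\le\sqrt{n/\log n}$. Let the $\lambda_r$ be independent $Ber(e^{-\kappa})$ variables, where $2\log n\le\kappa\le V\log n$. With $R_\kappa=\min\{R,\,V\log n/\kappa\}$,*
$$c\,\psi_n(R_\kappa)\le n\mathcal W_n\le CR_0\,\psi_n(R_\kappa).$$
*In particular, if $R_0$ is fixed and $R/\log n\to\infty$, then $\mathcal W_n=O(V\log n/n)$ if and only if $V=O(\kappa)$.*

Here $V\log n/n$ is the rate obtained with $R=R_0$. Within this family of priors, a penalty on the scale used by Suzuki (2015) is thus both necessary and sufficient for adaptation. By (4), the prior (3) charges only $O(\log n)$ per component.

## 4 | CONCLUSION

Under the assumptions of Guhaniyogi and Guha, the fitted rank enters the convergence rate of the posterior itself, and no sharper proof can remove it. Adaptation requires a change such as a stronger rank penalty, a fractional likelihood, or a condition on the design. Our least favorable designs and coefficients depend on $n$, and the designs have strongly collinear cells. The assumptions permit this, but the lower bounds say nothing about well conditioned designs.

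Three gaps remain. For binary responses the bounds differ by a factor of $\log n$. They can differ by more when $D=2$ and $R^2>b_n$. For normal responses, we have not determined the exact dependence on a growing true rank.

## APPENDIX A

We use the following form of the theorem of Warren (1968); see Goldberg and Jerrum (1995).

**Sign pattern bound.** *If $k\ge d$, then $k$ real polynomials of degree at most $D$ in $d$ variables realize at most $(8eDk/d)^d$ sign patterns in $\{-1,0,1\}^k$.*

Gaussian concentration, Dudley's entropy integral and the sub-Gaussian Hoeffding inequality are used in their standard forms (Vershynin, 2018).

**Proof of Lemma 1**

Let $s=\lceil s_n\rceil$. We first find a coefficient $\Gamma^*$ with $R_0$ components and at most $3s$ nonzero node vectors, each of norm at most $G$, such that
$$n\int\langle X,\Gamma^*-\Gamma_0\rangle^2d\nu\le Cb_n .$$
If $s_n=V$, take $\Gamma^*=\Gamma_0$.

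Otherwise we use Maurey's sampling argument (Pisier, 1981). Put $w_h=\|\tilde\gamma_{0,h}\|$, ignore nodes with $w_h=0$, and let $\rho_h=\min(1,sw_h/G)$. Multiply the node vectors by independent variables $\chi_h\sim Ber(\rho_h)/\rho_h$. The expected number of nonzero vectors is at most $s$, and each has norm at most $G$. Also,
$$w_h^2\operatorname{Var}\chi_h\le Gw_h/s,\qquad|\Gamma_{0,k}|\le\prod_{h\in k}w_h .$$
The resulting linear predictor is multilinear in $\chi$ and has mean $\alpha_0$. For each $X$ its variance is
$$\sum_{J\ne\emptyset}\Big(\prod_{h\in J}\operatorname{Var}\chi_h\Big)\Big(\sum_{k\supset J}x_k\Gamma_{0,k}\Big)^2\le\sum_{j=1}^D(G^2/s)^jG^{2(D-j)}\le DG^{2D}/s .$$
Apply Markov's inequality to the number of nonzero vectors and to the integrated squared error. Since $n/s\le b_n$, some realization gives the required $\Gamma^*$.

Let $\mathcal U$ be the event that $|\lambda|=R_0$, that the active nodes are those of $\Gamma^*$, and that their coordinates in the included components are within $n^{-D-2}$ of those of $\Gamma^*$. A given set of $j$ active nodes has probability $\{(V+1)\binom Vj\}^{-1}$. Therefore
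$$\Pi(\mathcal U)\ge\varpi_{R_0}(V+1)^{-3s-1}(cn^{-D-2})^{3sR_0}\ge\varpi_{R_0}e^{-CR_0b_n}.$$
On $\mathcal U$ we have $|\langle X,\Gamma-\Gamma^*\rangle|\le CqR_0n^{-D-2}\le C/n$. Jensen's inequality and (1) give
$$\mathcal E_n\le-\log\Pi(\mathcal U)+\frac n2\sup_{\mathcal U}\int(\alpha-\alpha_0)^2d\nu,\tag{5}$$
which proves the lemma. ∎

**Proof of Lemma 2**

Consider two joint laws for the data and the parameters. Under $\mathsf P$, the data follow the true model and the parameters are drawn from the posterior. Under $\mathsf M$, the parameters are drawn from the prior and the data follow the corresponding fitted model. Then $d\mathsf P/d\mathsf M=1/Z$, so $\mathrm{KL}(\mathsf P\|\mathsf M)=\mathcal E_n$. The Donsker–Varadhan inequality gives
$$E_{\mathsf P}\Psi\le\mathcal E_n+\log E_{\mathsf M}e^\Psi .\tag{6}$$

*Normal model.* Let $v=(\langle X_i,\Gamma-\Gamma_0\rangle)_{i\le n}$ and $z=(y_i-\langle X_i,\Gamma_0\rangle)_{i\le n}$. Let $h_i^2\in[0,2]$ be the value of $h^2(\alpha,\alpha_0)$ at $X_i$. Under $\mathsf M$ the predictors are independent of $\Gamma$, and
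$$E_{\mathsf M}(e^{-h_i^2/2}|\Gamma)\le1-d_H^2/4 .$$
Taking $\Psi=nd_H^2/4-\sum_ih_i^2/2$ in (6), and using (1), yields
$$n\mathcal L_n\le4\mathcal E_n+E_{\mathsf P}\|v\|^2 .\tag{7}$$
We bound the last term in two ways.

First, let $P_X$ be the projection onto the column space of the $n\times q$ design matrix, and let $Q_X\le Q$ be its rank. For $0<u\le1$ take
$$\Psi=\frac{u\|v\|^2}{2(1+u)}-\frac u2\|P_Xz\|^2+\frac{Q_X}2\log(1+u).$$
Under $\mathsf M$, given the predictors and $\Gamma$, we have $z\sim N(v,I)$ and $P_Xv=v$. Hence $E_{\mathsf M}e^\Psi=1$. Under $\mathsf P$, $z$ is standard normal and independent of the predictors. Since $u-\log(1+u)\le u^2/2$, (6) gives $E_{\mathsf P}\|v\|^2\le4\mathcal E_n/u+Qu$. Optimizing over $u$,
$$E_{\mathsf P}\|v\|^2\le5\big(\mathcal E_n+\sqrt{\mathcal E_nQ}\big).\tag{8}$$

Second, fix the predictors and $r\ge1$, and put $d=rV$. Let $T_r$ be the set of unit vectors $v/\|v\|$ obtained from coefficients with $r$ components. Suppose $T_r$ contains $N$ points at mutual distance at least $u\in(0,2]$. A random hyperplane through the origin separates a given pair with probability at least $u/\pi$. By a union bound, some
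$$k=d+\lceil2\pi u^{-1}\log N\rceil$$
hyperplanes separate all pairs. The side on which $v$ lies is the sign of a polynomial of degree at most $D$ in the $d$ factor entries. Thus $N\le(8eDk/d)^d$. Equivalently, $x=d^{-1}\log N$ satisfies $e^x\le 8eDk/d\le8eD(2+2\pi x/u)$, so $\log N\le Cd\log(4/u)$.

Let $\Omega_r=\sup_{e\in T_r\cup\{0\}}\langle e,z\rangle$, and set $\Omega_0=\Omega_1$. Given the predictors, Dudley's integral bounds $E_0\Omega_r$ by $C\sqrt{(1+r)V}$. Each $\Omega_r$ is 1-Lipschitz in $z$, so
$$E_0\max_{r\le R}(\Omega_r-E_0\Omega_r)_+^2\le C\log(R+2).$$
Consequently $E_{\mathsf P}\Omega_{|\lambda|}^2\le C(1+\bar r)V$. Now apply (6) with
$$\Psi=-\log L=\|v\|^2/2-\langle v,z\rangle\ge\|v\|^2/4-\Omega_{|\lambda|}^2 .$$
Since $E_{\mathsf M}e^\Psi=1$, we obtain $E_{\mathsf P}\|v\|^2\le4\mathcal E_n+C(1+\bar r)V$. Together with (7) and (8), this proves the normal bound.

*Binary models.* We have $E_{\mathsf M}(L^{-1/2}|\Gamma)=(1-d_H^2/2)^n$. Taking $\Psi=(nd_H^2-\log L)/2$ in (6) gives
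$$n\mathcal L_n\le2\mathcal E_n+E_{\mathsf P}\log L .$$
Let $L_r^*$ be the supremum of $L$ over coefficients with $r$ components. For $r\ge1$, fix the predictors and classify these coefficients by the signs of $\langle X_i,\Gamma\rangle-p^{-1}(j/n)$, for $i\le n$ and $1\le j<n$. There are at most $(8eDn^2)^{rV}$ classes. Within a class, each success probability varies by at most $1/n$. The supremum of the likelihood over one class, summed over $y\in\{0,1\}^n$, is therefore at most $(1+2/n)^n\le e^2$.

It follows that $E_0L_r^*\le e^{C(1+r)V\log n}$, which also holds for $r=0$. By Jensen's inequality,
$$E_0\max_{r\le R}\{\log L_r^*-C(1+r)V\log n\}\le\log(R+1).$$
Hence $E_{\mathsf P}\log L\le C(1+\bar r)V\log n$. ∎

## APPENDIX B

Three lemmas precede the proof of Theorem 3. The first turns a second moment bound into a lower bound on the expected log marginal likelihood.

**Lemma 8** *Let the laws $P_\theta$ have positive densities $\ell_\theta$ with respect to $P_0$. Let $K\ge0$ be a bounded function such that, for all $\theta,\theta'$ and every probability measure $\rho$ on the parameter set,*
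$$E_0\ell_\theta\ell_{\theta'}\le e^{K(\theta,\theta')},\qquad\mathrm{KL}\Big(P_0\,\Big\|\int P_\theta\,d\rho\Big)\le\iint K\,d\rho\,d\rho.\tag{9}$$
*Then for every prior $\pi$ and every $j\le n$,*
$$\mathrm{KL}\Big(P_0^j\,\Big\|\int P_\theta^j\,d\pi\Big)\le\frac12\log\iint e^{5nK}d\pi\,d\pi .$$

**Proof** Denote the left side by $e_j$ and the right side by $\Lambda/2$. Let $\pi_j$ be the posterior and $L_j(\theta)$ the likelihood ratio after $j$ observations. The chain rule and (9) give
$$0\le e_{j+1}-e_j\le E_0\iint K\,d\pi_j\,d\pi_j<\infty .$$
For $j<n$, two applications of Jensen's inequality give
$$\begin{aligned}4n(e_{j+1}-e_j)&\le E_0\log\iint e^{4nK}d\pi_j\,d\pi_j\\&=2e_j+E_0\log\iint e^{4nK}L_j(\theta)L_j(\theta')\,d\pi\,d\pi\ \le\ 2e_n+\Lambda .\end{aligned}$$
Averaging over $j=0,\dots,n-1$ yields $4e_n\le2e_n+\Lambda$. Hence $e_j\le e_n\le\Lambda/2$. ∎

For positive integers $m,r$, put $F=\sqrt{rm^D}$. For arrays $A,A'\in\mathbb R^{m^D}$, define the overlap $\omega=\langle A,A'\rangle/F^2$. Let $P_A$ be the law of $(W,y)$, where $W$ is a standard normal array and $y\sim f(\cdot;\delta\langle W,A\rangle/F)$. Put $\iota=1$ in the normal model and $\iota=0$ in the binary models.

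**Lemma 9** *There is $\delta_0>0$ such that, for $0\le\delta\le\delta_0$, the family $\{P_A:\|A\|\le2^DF\}$ satisfies (9) with $K=C(\delta^2|\omega|+\iota\delta^4)$.*

**Proof** Under $P_0$, $y$ is independent of $W$. The linear predictors $\alpha,\alpha'$ are jointly centered normal, with variances at most $4^D\delta^2$ and covariance $\delta^2\omega$. A bar will denote an average over $\rho$.

In all three models, $-\log\ell_A\le|\alpha|(1+|y|)+\alpha^2/2$. For small $\delta_0$ this gives $\|1/\ell_A\|_{L^2}\le C$, and convexity gives $\|1/\bar\ell\|_{L^2}\le C$. Using $-\log x\le1/x-1$ and the Cauchy–Schwarz inequality,
$$-E_0\log\bar\ell\le E_0\frac{(\bar\ell-1)^2}{\bar\ell}\le C\|\bar\ell-1\|_{L^4}^2.\tag{10}$$

In the normal model write $\ell_A=e^{\alpha y-\alpha^2/2}=1+\alpha y+e_A$. Taylor's formula gives $\|e_A\|_{L^4}\le C\delta^2$. Given $W$, the remainder $e_A$ is orthogonal to $1$ and $y$. Hence $E_0\ell_A\ell_{A'}\le1+\delta^2\omega+C\delta^4$. Moreover, $\bar\alpha$ is centered normal with variance $\delta^2\iint\omega\,d\rho\,d\rho$. Substituting $\bar\ell-1=\bar\alpha y+\bar e$ into (10) proves the second condition in (9).

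In the binary models, $\ell_A=1+(2y-1)u(\alpha)$, where $u=2p-1$ is odd and $|u'|\le1$. The Gaussian covariance identity gives
$$E_0\ell_A\ell_{A'}-1=\operatorname{Cov}\{u(\alpha),u(\alpha')\}\le\delta^2|\omega| .$$
As a function of $W$, the average $\bar u$ is odd and satisfies $\|\nabla\bar u\|^2\le\delta^2\iint|\omega|\,d\rho\,d\rho$ everywhere. Gaussian concentration bounds $\|\bar u\|_{L^4}^2$ by a constant times the same quantity. Now apply (10). ∎

**Lemma 10** *Let $H_l,H_l'$, $l\le D$, be $m\times r$ matrices whose entries are all independent centered normal variables with variance zero or one. Let*
$$A_{k_1\dots k_D}=\sum_{j=1}^r\prod_{l=1}^D(H_l)_{k_lj},$$
*and define $A'$ likewise. Let $\mathcal O$ be the event that all $2D$ matrices have operator norm at most $2\sqrt m$. For $0\le x\le crm$,*
$$E\big(e^{x|\omega|}1_{\mathcal O}\big)\le2\exp(Cx^2/N),$$
*where $N=m^2$ if $D=2$ and $N=rm^2$ if $D\ge3$.*

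**Proof** Put $M_l=H_l^\top H_l'/m$ and $w_{jj'}=\prod_{l\ge3}(M_l)_{jj'}^2$. With $\circ$ denoting the entrywise product,
$$\omega=\frac1{rm}\big\langle H_1',\,H_1(M_2\circ\dots\circ M_D)\big\rangle .$$
Drop the constraint on $H_1'$ and integrate over it. When the other constraints hold, the result is at most
$$2\exp\Big\{\frac{2x^2}{r^2m}\sum_{j,j'}w_{jj'}(M_2)_{jj'}^2\Big\}.$$
The exponent is a nonnegative quadratic form in $H_2'$. Its matrix $\Sigma$ is block diagonal, with blocks $2x^2r^{-2}m^{-3}H_2\operatorname{diag}(w_{\cdot j'})H_2^\top$. Thus
$$\|\Sigma\|_{op}\le\frac{8x^2}{r^2m^2}\max_{j,j'}w_{jj'},\qquad\operatorname{tr}\Sigma\le\frac{8x^2}{r^2m^2}\sum_{j,j'}w_{jj'} .$$
For $l\ge3$ the constraints give $\|M_l\|_{op}\le4$, so $\max w_{jj'}\le16^{D-2}$. The sum of the $w_{jj'}$ equals $r^2$ if $D=2$ and is at most $16^{D-2}r$ if $D\ge3$. For small $c$ we have $\|\Sigma\|_{op}\le1/4$. Dropping the constraint on $H_2'$ and integrating over it then gives at most $2e^{2\operatorname{tr}\Sigma}$. ∎

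**Proof of Theorem 3**

We may assume $G\le1$.

*Step 1: the true coefficient.* Let $s=\lfloor(G/D)^Ds_n/(4D)\rfloor$, so that $s\asymp s_n$. For a constant $a\in(0,1]$, put
$$t^2=\frac{a\,s\log n}n,\qquad\mu=\frac{4t}{\sqrt s}.$$
Choose $D-1$ *hub* nodes and $Ds$ *leaf* nodes, and divide the leaves into $s$ groups of size $D$. Let $\Gamma_0$ have rank one, with factor entry $G/D$ at each hub, $\mu(D/G)^{D-1}$ at each leaf, and zero elsewhere. The leaf entries sum to at most $G/D$, so $\Gamma_0\in\mathcal G(1)$.

Let $\mathcal S$ consist of the $Ds$ *star cells*, each formed by the hubs and one leaf, together with the $s$ *group cells*, each formed by one group. Let $\beta_0$ be the restriction of $\Gamma_0$ to $\mathcal S$. Its entries equal $\mu$ on star cells and lie in $[0,\mu]$ on group cells. Also $\|\beta_0\|_1\le G^D$. Thus
$$\|\beta_0\|_1\le1,\qquad\|\beta_0\|^2\le16(D+1)t^2 .$$

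From the remaining nodes choose $D$ disjoint sets of size $m=\lfloor V/(2D)\rfloor$. The *block* consists of the $m^D$ cells with one node in each set. Let $A$ be the restriction of $\Gamma$ to the block. The true coefficient vanishes there.

*Step 2: the design.* The design has parameters $b>0$, $\delta\ge0$ and $B\in\mathbb R^{m^D}$. Recall that $F=\sqrt{rm^D}$. An observation is of each of the following two types with probability $1/2$.

- *Signal type.* Draw $U$ uniformly from $\{-1/2,1/2\}^{\mathcal S}$. The predictor equals $U$ on $\mathcal S$ and $\langle U,\beta_0\rangle B/(\sqrt bF)$ on the block.
- *Noise type.* Draw a standard normal array $W$. The predictor equals $\delta W/F$ on the block.

All other entries are zero. For now $W$ is unbounded, and we truncate it in Step 7. Define
$$S=\frac{\langle B,A\rangle}{\sqrt bF},\qquad\beta=\Gamma|_{\mathcal S}+S\beta_0 .$$
On signal observations, $\alpha=\langle U,\beta\rangle$ and $\alpha_0=\langle U,\beta_0\rangle$. On noise observations, $\alpha=\delta\langle W,A\rangle/F$ and $\alpha_0=0$.

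*Step 3: a small set and a test.* We show that there is $c_1>0$, independent of $a,b,\delta,B$ and the rank prior, with two properties:

(i) The set $\mathcal C=\{S\le1/2,\ \|\beta-\beta_0\|\le t\}$ satisfies $\Pi(\mathcal C)\le e^{-c_1b_n}$.

(ii) If $a=1$, there is a test $\phi$ of $\Gamma_0$ against $\{\|\beta-\beta_0\|>t\}$ whose two error probabilities are at most $e^{-c_1b_n}$.

For (i), note that on $\mathcal C$ each star cell with $\Gamma_k=0$ contributes at least $\mu^2/4=4t^2/s$ to $\|\beta-\beta_0\|^2$. There are therefore at most $s/4$ such cells. It follows that $\lambda\ne0$ and that at least $3s/4$ groups have all their nodes active.

Condition on $\lambda$, $\zeta$ and the block node vectors. This fixes $S$ and leaves the group cells independent. On $\mathcal C$, each group cell must lie within $t$ of a prescribed number. For independent standard normal variables $z_1,\dots,z_D$,
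$$\sup_xP(|z_1\cdots z_D-x|\le t)\le P\Big(\min_{l<D}|z_l|\le t^{1/D}\Big)+t^{1/D}\le Dt^{1/D}.$$
The same bound holds for a nonempty sum of independent such products. Since $t^4\le\log n/n$, it is at most $n^{-1/(5D)}$ for large $n$. Hence $\Pi(\mathcal C)\le n^{-3s/(20D)}$, which proves (i).

For (ii), set $U_i=0$ on noise observations and let
$$T=\frac1n\sum_{i=1}^nU_i\big[1\{y_i>0\}-p(\langle U_i,\beta_0\rangle)\big].$$
For a unit vector $e$, the summands of $\langle e,T\rangle$ are bounded in absolute value by $|\langle e,U_i\rangle|$. They are therefore sub-Gaussian with an absolute constant, under every $\Gamma$. Under $\Gamma_0$ their mean is zero. If $\beta=\beta_0+t'e$ with $t'>t$, monotonicity of $p$ shows that their mean is at least
$$\frac t2\min_{|x|\le3}p'(x)\;E\big[\langle e,U\rangle^21\{|\langle e,U\rangle|\le2\}\big]\ge c_2t .$$
The last step uses $E\langle e,U\rangle^2=1/4$ and $E\langle e,U\rangle^4\le3/16$.

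Let $\phi=1\{\|T\|>c_2t/2\}$. Hoeffding's inequality, with a $1/2$-net of the unit sphere for the first error, bounds both errors by $2\cdot5^{(D+1)s}e^{-cs\log n}$. This proves (ii).

We also record a consequence of Markov's inequality. Since $E_0(\log Z)_+\le E_0Z=1$,
$$P_0(Z<e^{-c_1b_n/2})\le\frac{2(\mathcal E_n+1)}{c_1b_n}.\tag{11}$$

*Step 4: proof of (a).* Set the predictor to zero on the block, so that $S=0$ and the design is admissible. The event that no node is active has prior probability $1/(V+1)$. Applying (5) to it gives
$$\mathcal E_n\le\log(n+1)+Cab_n .$$
Choose $a$ small and $V_0,n_0$ large, so that the right side of (11) is at most $\epsilon/2$. Since $E_0\int_{\mathcal C}L\,d\Pi=\Pi(\mathcal C)$,
$$E_0\Pi_n(\mathcal C)\le\epsilon/2+e^{-c_1b_n/2}\le\epsilon .$$
Outside $\mathcal C$, the Paley–Zygmund inequality shows that $|\langle U,\beta-\beta_0\rangle|\ge t/4$ with probability bounded away from zero. By (2), $nd_H^2\ge cnt^2\ge cb_n$. This proves (a).

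*Step 5: the choice of $B$.* For (b), take $a=1$ and
$$b=c_0b_n,\qquad n\delta^2=c_0\min\{rV,\sqrt{b_nQ},n\},$$
where $c_0\in(0,1)$ will be chosen small. By decreasing the constant in the hypothesis of (b) and increasing $V_0,n_0$, we may assume
$$\varpi_r\ge e^{-b},\qquad r\le\min(m/100,b_n),\qquad b\ge\log n .$$

When $|\lambda|=r$, let $H_l$ be the $m\times r$ matrix of included factor entries on the $l$th set of block nodes. Let $\mathcal A_0$ be the event that $|\lambda|=r$, that all hubs and leaves are inactive, and that all singular values of every $H_l$ lie in $[\sqrt m/2,2\sqrt m]$.

Given $\Delta\in[3/4,7/8]$, each of the $D$ sets has at least $m/2$ active nodes, except with probability $e^{-cm}$. For $m'\ge r$, the singular values of an $m'\times r$ standard normal matrix lie within $\sqrt r+x$ of $\sqrt{m'}$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=\sqrt m/10$, we obtain for large $V_0,n_0$
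$$\Pi(\mathcal A_0)\ge\tfrac1{16}\,8^{-D(s+1)}\varpi_r\ge e^{-2b}.$$

We have $\|A\|^2=\mathbf 1^\top(H_1^\top H_1\circ\dots\circ H_D^\top H_D)\mathbf 1$. The entrywise product is a principal submatrix of the corresponding Kronecker product. Hence, on $\mathcal A_0$,
$$2^{-D}F\le\|A\|\le2^DF .$$
For $\theta>0$, define
$$\mathcal A=\mathcal A_0\cap\{|S-1|\le1/n\},\qquad\mathcal B=\{S>1/2,\ \|A\|\le\theta F\}.$$

Temporarily let $B$ be a standard normal array. For fixed $\Gamma$, the variable $S$ is centered normal with variance $\|A\|^2/(bF^2)$. Using $b\ge\log n$, we find
$$E_B\Pi(\mathcal A)\ge4e^{-C_1b},\qquad E_B\Pi(\mathcal B)\le e^{-b/(8\theta^2)},$$
where $C_1\ge1$ depends only on $D$. For large $V_0$ we also have
$$P(\|B\|_\infty>\sqrt bF)\le2m^De^{-bF^2/2}\le e^{-C_1b}.$$
Choose the constant $\theta\in(0,1)$ by $1/(8\theta^2)=C_1+c_1/c_0$. Then
$$E_B\big[\Pi(\mathcal A)-e^{c_1b_n}\Pi(\mathcal B)-1\{\|B\|_\infty>\sqrt bF\}\big]\ge2e^{-C_1b}.$$
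Since $\Pi(\mathcal A)\le1$, there is a deterministic $B$ with
$$\Pi(\mathcal A)\ge e^{-C_1b},\qquad\Pi(\mathcal B)\le e^{-c_1b_n},\qquad\|B\|_\infty\le\sqrt bF.\tag{12}$$
Fix this $B$. All entries of a signal predictor are now at most $1/2$ in absolute value.

*Step 6: the marginal likelihood.* Let $\pi=\Pi(\cdot|\mathcal A)$. Factor $L=L_{sig}L_{noise}$ according to the type of observation. Then
$$Z\ge\Pi(\mathcal A)\cdot\inf_{\mathcal A}L_{sig}\cdot\int L_{noise}\,d\pi .$$
On $\mathcal A$ we have $\beta=S\beta_0$, so $|\alpha-\alpha_0|\le1/n$ on signal observations. The score has second moment at most one and $|\partial_\alpha^2\log f|\le1$. Taylor's formula therefore gives $-E_0\log\inf_{\mathcal A}L_{sig}\le2$.

For the last factor, condition on the observation types and apply Lemmas 8 and 9. This is allowed when $c_0\le\delta_0^2$. To bound the resulting integral, use $d\pi/d\Pi\le e^{C_1b}1_{\mathcal A_0}$ and apply Lemma 10 conditionally on both copies of $(\lambda,\zeta)$. Its condition on $x=5Cn\delta^2$ holds for small $c_0$, because $n\delta^2\le c_0rV$. We obtain
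$$-E_0\log\int L_{noise}\,d\pi\le C_1b+1+C(n\delta^2)^2/N+C\iota n\delta^4 .$$
The last two terms are controlled as follows.

- If $D=2$, then $(n\delta^2)^2/N\le c_0^2b_nq/m^2\le Cb$.
- If $D\ge3$, then $(n\delta^2)^2/N\le c_0^2rV^2/m^2\le Cb$.
- If $\iota=1$, then $n\delta^4\le c_0^2b_nQ/n\le b$.

Altogether, $\mathcal E_n\le C_2c_0b_n$, with $C_2$ independent of $c_0$. Choose $c_0$ small enough that the right side of (11) is at most $\epsilon/2$ for large $n$.

*Step 7: conclusion.* We have
$$\{\|A\|\le\theta F\}\subset\mathcal B\cup\mathcal C\cup\{\|\beta-\beta_0\|>t\}.$$
By (12), Step 3 and Fubini's theorem,
$$E_0\Big[(1-\phi)\int_{\|A\|\le\theta F}L\,d\Pi\Big]\le3e^{-c_1b_n}.$$
Combining this with (11),
$$E_0\Pi_n(\|A\|\le\theta F)\le\epsilon/2+e^{-c_1b_n}+3e^{-c_1b_n/2}\le3\epsilon/4.\tag{13}$$

Finally, make the design admissible by conditioning $W$ on $\delta\|W\|_\infty<F$. Since $F^2/\delta^2\ge nm^D/V\ge n$, the excluded event has probability at most $2n^De^{-n/2}$. The law of the sample thus changes by at most $\epsilon/4$ in total variation. The posterior is the same function of the data as before, because it does not involve $\nu$. Hence (13) holds for the admissible design with $\epsilon$ on the right.

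If $\|A\|>\theta F$, then under the truncated law a noise observation has $|\alpha|\ge\theta\delta$ with probability at least $1/4$. By (2), $d_H^2\ge c\theta^2\delta^2$. This proves (b). ∎

**Proof of Theorem 4**

By (4) and Lemma 1, $\mathcal E_n\le CR_0b_n$. Both upper bounds follow from Lemma 2, since $\bar r\le R$ and $R_0b_n\le RV\log n$.

For the lower bounds, apply Theorem 3 with $\epsilon=1/2$. By (4), we may take $r=\min(R,\lfloor c's_n\rfloor)$ for a small constant $c'$. The larger of the two resulting bounds gives
$$n\mathcal W_n\ge c\big[b_n+\min\{RV,\ s_nV,\ \sqrt{b_nQ},\ n\}\big].$$

In the normal model, $\sqrt{b_nQ}\le n/\log n$ for large $n$. If $R>s_n$, then $V>s_n=\sqrt{n/\log n}$, so $s_nV\ge n/\log n$. The terms $s_nV$ and $n$ can therefore be deleted from the minimum.

In the binary models, $RV\log n\le n$ and $R<V$ imply $R\le s_n$ and $RV\le n$. The same two terms can again be deleted. If $D\ge3$, then $b_nq\ge cRV^3\ge c(RV)^2$. If $D=2$ and $R^2\le b_n$, then also $b_nq\ge c(RV)^2$. ∎

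**Proof of Corollaries 5 and 6**

In Corollary 5, $b_n$ equals $n^{\min(\xi,1/2)}$ up to logarithms. In the normal model, $\psi_n(R)$ therefore equals $n^{\min(\xi,3/4)}$ up to logarithms. In the binary models, the last case of Theorem 4(b) applies for all large $n$.

For Corollary 6, take $R_0=1$. Theorem 4(a) supplies a design and a rank one truth with $n\mathcal L_n\ge cRV$. For that pair, Lemmas 1 and 2 give $n\mathcal L_n\le CV(\log n+\bar r)$. Comparing the two bounds proves the claim. ∎

**Proof of Theorem 7**

Here $b_n=V\log n$ and $\varpi_r\ge e^{-\kappa r}(1-n^{-2})^n\ge e^{-\kappa r}/2$ for $r\le R$. Lemma 1 gives $\mathcal E_n\le CR_0b_n$. Under the prior,
$$\log Ee^{\kappa|\lambda|/2}\le Re^{-\kappa/2}\le1 .$$
By (6), $\bar r\le2(\mathcal E_n+1)/\kappa$. Since also $\bar r\le R$, we have $1+\bar r\le CR_0R_\kappa$. Lemma 2 gives the upper bound.

For the lower bound, take $r=\min(R,\lfloor c'b_n/\kappa\rfloor)$ with $c'$ small. If $r\ge1$, then $r\ge cR_\kappa$ and both parts of Theorem 3 apply. If $r=0$, then $R_\kappa V\le V/c'\le Cb_n$, and part (a) suffices.

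If $R/\log n\to\infty$, then $RV/b_n\to\infty$. Also $\sqrt{b_nQ}/b_n\to\infty$, because $Q\ge cV^2$ and $V>R$. Hence $\psi_n(R_\kappa)=O(b_n)$ exactly when $Vb_n/\kappa=O(b_n)$, that is, when $V=O(\kappa)$. ∎

## REFERENCES

Barron, A., Schervish, M. J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics*, **27**, 536–561.

Bhattacharya, A., Pati, D. and Yang, Y. (2019) Bayesian fractional posteriors. *The Annals of Statistics*, **47**, 39–66.

Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, **2**, 1281–1299.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland.

Goldberg, P. W. and Jerrum, M. R. (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, **18**, 131–148.

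Guerra, F. and Toninelli, F. L. (2002) Quadratic replica coupling in the Sherrington–Kirkpatrick mean field spin glass model. *Journal of Mathematical Physics*, **43**, 3704–3716.

Guha, S. and Rodriguez, A. (2018) Bayesian regression with undirected network predictors with an application to brain connectome data. *arXiv:1803.10655*.

Guhaniyogi, R. and Guha, S. (n.d.) Convergence rate for predictive densities of Bayesian generalized linear models with a scalar response and symmetric tensor predictor. Manuscript.

Jiang, W. (2007) Bayesian variable selection for high dimensional generalized linear models: convergence rates of the fitted densities. *The Annals of Statistics*, **35**, 1487–1511.

Montanari, A., Reichman, D. and Zeitouni, O. (2015) On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. In *Advances in Neural Information Processing Systems 28*.

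Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Suzuki, T. (2015) Convergence rate of Bayesian tensor estimator and its minimax optimality. In *Proceedings of the 32nd International Conference on Machine Learning*. Earlier version: *arXiv:1408.3092*.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

Warren, H. E. (1968) Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178.

Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, **27**, 1564–1599.
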